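# First-order Methods for Unconstrained Vector Optimization Problems: Linear Convergence at the Cost of One Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu, Tang and Yang proved that a majorization-minimization method for strongly convex vector optimization problems (VOPs) contracts by $\sqrt{1-1/\kappa}$ per Jacobian, where $\kappa$ is the condition number. With $m$ objectives, this costs $O(m\kappa)$ gradients per digit of accuracy, and Nesterov acceleration lowers the cost to $O(m\sqrt\kappa)$. We show that, for every ordering cone, a digit need only cost as much as for one linear scalarization, after a warm start whose cost does not depend on the accuracy. For $m$ objectives with condition numbers $\kappa_1,\dots,\kappa_m$, our randomized descent method reaches relative accuracy $\epsilon$ with
$$\tilde O\Big(\sum_i\kappa_i^{1/3}+\sqrt{\textstyle\sum_i\kappa_i}\Big)+O\Big(\Big(m+\sqrt{\textstyle\sum_i\kappa_i}\Big)\ln\frac1\epsilon\Big)$$
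expected evaluations of single objectives. In high dimension, this is optimal for all $\kappa_1,\dots,\kappa_m\ge2$, up to logarithmic factors independent of $\epsilon$.

## 1. Introduction

We study the problem
$$\min{}_K\ F(x),\tag{VOP}$$
where $F:\mathbb R^n\to\mathbb R^m$ and $K\subset\mathbb R^m$ is a closed convex pointed cone with nonempty interior. We write $y\preceq_Ky'$ when $y'-y\in K$. The case $K=\mathbb R^m_+$, $F=(f_1,\dots,f_m)$ is a multiobjective optimization problem (MOP).

The descent methods initiated in [5, 6] approach an efficient solution that dominates the starting point $x^0$. A linear scalarization with arbitrary fixed weights gives no such guarantee. Accordingly, we call $\hat x$ an **$\epsilon$-solution** if some efficient solution $x^*$ satisfies
$$F(x^*)\preceq_KF(\hat x)\preceq_KF(x^0),\qquad \|\hat x-x^*\|\le\epsilon\|x^0-x^*\|.$$

Chen, Liu, Tang and Yang [3] analyzed descent methods through surrogate functions. For smooth, strongly $K$-convex problems, their main result [3, Theorem 3.3 and Lemma 4.2] gives a $K$-decreasing sequence with
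$$\|x^{k+1}-x^*\|\le\sqrt{1-1/\kappa}\,\|x^k-x^*\|.$$
An $\epsilon$-solution thus costs $O(\kappa\ln(1/\epsilon))$ Jacobians. For MOPs, $\kappa$ is the largest of the condition numbers $\kappa_i$ of the objectives. Chen, Tang and Yang [4] obtained the accelerated factor $1-1/\sqrt\kappa$ for MOPs; see also [10]. Sampaio [14] showed that the order $\sqrt\kappa$ is optimal for span methods that evaluate whole Jacobians.

A Jacobian, however, consists of $m$ gradients. For the related problem of minimizing the maximum of $m$ smooth Lipschitz convex functions, Carmon, Jambulapati, Jin and Sidford counted individual evaluations. Up to logarithms, they proved the lower bound $m\epsilon^{-1/3}+\sqrt{m/\epsilon}$ in [1] and the upper bound $m\epsilon^{-1/3}+\epsilon^{-2}$ in [2]. These rates are sublinear and use one smoothness constant for all functions. We therefore ask:
$$\textit{How many gradients does linear convergence to a dominating efficient solution require?}\tag{Q}$$

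Our contributions are as follows.

(i) For every cone, we reduce (VOP) to a warm start followed by scalar problems (Theorem 3.1). Under the hypotheses of [3, Lemma 4.2] alone, the coefficient of $\ln(1/\epsilon)$ becomes $O(m+\sqrt\kappa)$ gradients of linear scalarizations (Corollary 3.1).

(ii) When objectives are evaluated one at a time, we construct a randomized warm start that visits each objective at its own frequency. For MOPs, an $\epsilon$-solution then costs
$$O\Big(\mathcal C\ln^{5/2}(2m\mathcal C)+\Big(m+\sqrt{\textstyle\sum_i\kappa_i}\Big)\ln\frac1\epsilon\Big),\qquad \mathcal C:=\sum_i\kappa_i^{1/3}+\sqrt{\textstyle\sum_i\kappa_i},\tag{1}$$
expected evaluations (Theorem 4.1). The output is always correct, and no bound on the gradients is needed. The theorem also covers polyhedral cones and a class of problems with non-polyhedral cones.

(iii) We prove that (1) is optimal among randomized algorithms, up to a power of $\ln(2m\kappa)$ (Theorem 5.1). If $\sum_i\kappa_i\ge m^2$, the coefficient of $\ln(1/\epsilon)$ is optimal up to an absolute constant.

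These results concern oracle complexity. Convex subproblems built from known data are solved exactly and are not charged. The outer iterates are $K$-decreasing, but the trial points need not be.

Section 2 collects the tools. Section 3 treats general cones, and Section 4 develops the randomized warm start. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Norms are Euclidean, $[p]:=\{1,\dots,p\}$, and $K^*$ is the dual cone. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $0<\epsilon\le1/2$. A scalar function is $L$-smooth if its gradient is $L$-Lipschitz. A convex $L$-smooth function $h$ satisfies
$$h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\tfrac1{2L}\|\nabla h(x)-\nabla h(y)\|^2,\tag{2}$$
where the last term is read as $0$ if $L=0$. If also $h\ge0$, then $\|\nabla h\|^2\le2Lh$.

### 2.1. Strong convexity and smoothness

The following assumption is in force throughout.

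**Assumption 2.1.** We have $F=F^1+\dots+F^p$ with differentiable $F^i$. There are known vectors $\boldsymbol\mu^i,\boldsymbol\ell^i\in K$ such that $\boldsymbol\mu:=\sum_i\boldsymbol\mu^i\in\operatorname{int}K$ and, for all $x,y$,
$$\tfrac12\|x-y\|^2\boldsymbol\mu^i\preceq_KF^i(x)-F^i(y)-JF^i(y)(x-y)\preceq_K\tfrac12\|x-y\|^2\boldsymbol\ell^i.$$

A **query** returns $F^i(x)$ and $JF^i(x)$ for one $i$ and one $x$. Put
$$C:=\{c\in K^*:\langle c,\boldsymbol\mu\rangle=1\},\qquad \kappa:=\max_{c\in C}\sum_i\langle c,\boldsymbol\ell^i\rangle,\qquad \Sigma:=\max_{c\in C}\sum_i\sqrt{\langle c,\boldsymbol\ell^i\rangle}.$$
The set $C$ is a compact base of $K^*$. For $c\in C$, the scalarization $F_c:=\langle c,F\rangle$ is $1$-strongly convex and $\kappa$-smooth.

**Remark 2.1.** The case $p=1$ contains the setting of [3, Lemma 4.2], with the same $\kappa$. For an MOP with $\mu_i$-strongly convex, $\ell_i$-smooth objectives, take $p=m$ and let $F^i$ be $f_i$ times the $i$-th unit vector. A query then evaluates one objective. With $\kappa_i=\ell_i/\mu_i$, we have $\kappa=\max_i\kappa_i$ and $\Sigma=\sqrt{\sum_i\kappa_i}$. A polyhedral cone $\{y:Ay\ge0\}$ reduces to this case on replacing $F$ by $AF$.

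By John's theorem, after a linear change of coordinates in $\mathbb R^m$, the symmetric body $\operatorname{conv}(C\cup-C)$ lies in the unit ball and contains the ball of radius $m^{-1/2}$. This change affects neither the solutions nor $\kappa$ and $\Sigma$, so we assume it has been made. Writing $D(x,y):=F(x)-F(y)-JF(y)(x-y)$, we obtain
$$\|D(x,y)\|\le\tfrac12\sqrt m\,\kappa\|x-y\|^2,\qquad \|JF(x)-JF(y)\|\le\sqrt m\,\kappa\|x-y\|.\tag{3}$$

### 2.2. Vector optimization

Let $\mathcal L(x):=\{y:F(y)\preceq_KF(x)\}$. A point $x$ is efficient if $F$ is constant on $\mathcal L(x)$. We measure stationarity by $s(x):=\min_{c\in C}\|\nabla F_c(x)\|$.

**Lemma 2.1.** For every $x$, the following statements hold.

(i) Some $x'$ satisfies $F_c(x')\le F_c(x)-s(x)^2/(2\kappa)$ for all $c\in C$.

(ii) The set $\mathcal L(x)$ lies within distance $2s(x)$ of $x$ and contains an efficient solution.

(iii) If $x^*$ is efficient, then $s(x^*)=0$ and $s(x)\le\kappa\|x-x^*\|$.

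*Proof.* Let $c_0$ attain $s(x)$ and put $d=\nabla F_{c_0}(x)$. Since $d$ has least norm in a convex set, $\langle\nabla F_c(x),d\rangle\ge\|d\|^2$ for all $c\in C$. Hence $x'=x-d/\kappa$ satisfies (i).

For $y\in\mathcal L(x)$ we have $0\ge F_{c_0}(y)-F_{c_0}(x)\ge-s(x)\|y-x\|+\frac12\|y-x\|^2$. The minimizer of $F_{c_0}$ on the compact convex set $\mathcal L(x)$ is unique, hence efficient. This proves (ii).

By (i), an efficient $x^*$ has $\nabla F_c(x^*)=0$ for some $c\in C$. Then $s(x)\le\|\nabla F_c(x)\|\le\kappa\|x-x^*\|$. ∎

### 2.3. Finite sums

The next lemma is a form of random gradient extrapolation [9]. The dependence on $\sum_i\sqrt{L_i}$ is known; see [17]. We prove the version we need.

**Lemma 2.2.** Let $\psi$ be a known differentiable $1$-strongly convex function, and let $h_i$ be convex and $L_i$-smooth for $i\in[p]$. Let $\hat x$ minimize $\psi+\sum_ih_i$, and put $\rho^{-1}=2\sum_i(1+\sqrt{L_i})$. From any $v^0$, using $p+t$ gradients of individual $h_i$, one can compute $v^t$ with
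$$\mathbb E\|v^t-\hat x\|^2\le(1-\rho)^t\Big(1+\sum_iL_i\Big)\|v^0-\hat x\|^2.$$

*Proof.* Put $\pi_i=2\rho(1+\sqrt{L_i})$ and $\theta_i=\rho/\pi_i\le1/2$. Maintain points $v,w_1,\dots,w_p$, initially $v^0$, together with $g_i=\nabla h_i(w_i)$ and $g=\sum_ig_i$. One step computes
$$x=\arg\min_u\Big\{\psi(u)+\langle g,u\rangle+\tfrac{1-\rho}{2\rho}\|u-v\|^2\Big\}$$
and draws $i$ with probability $\pi_i$. It replaces $w_i$ by $w_i'=(1-\theta_i)w_i+\theta_ix$. It replaces $v$ by $v'=x-\rho\xi$, where $\xi=(g_i'-g_i)/\pi_i$ and $g_i'=\nabla h_i(w_i')$.

Moving affine terms from $h_i$ to $\psi$ does not change the iterates. We may thus assume $\hat x=0$, $h_i\ge h_i(0)=0$ and $\nabla\psi(0)=0$. The optimality condition for $x$ gives $\rho\langle g,x\rangle\le\frac{1-\rho}2\|v\|^2-\frac12\|x\|^2$. Therefore
$$\rho\langle g+\xi,x\rangle\le\tfrac{1-\rho}2\|v\|^2-\tfrac12\|v'\|^2+\tfrac{\rho^2}2\|\xi\|^2.$$
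Since $\theta_ix=\theta_iw_i'+(1-\theta_i)(w_i'-w_i)$, convexity and (2) give
$$\theta_i\langle g_i',x\rangle\ge h_i(w_i')-(1-\theta_i)h_i(w_i)+\tfrac1{4L_i}\|g_i'-g_i\|^2.$$
Let $H$ and $H'$ be the values of $\sum_ih_i(w_i)$ before and after the step. Multiply the last inequality by $\pi_i$, sum over $i$, and use $\pi_i^2\ge4\rho^2L_i$. This gives
$$\rho\,\mathbb E\langle g+\xi,x\rangle\ge\mathbb EH'-(1-\rho)H+\rho^2\,\mathbb E\|\xi\|^2.$$
So $H+\frac12\|v\|^2$ contracts by $1-\rho$ in expectation. Its initial value is at most $\frac12(1+\sum_iL_i)\|v^0\|^2$. ∎

## 3. Majorization-minimization with scalarized surrogate functions for VOPs

### 3.1. A descent method for general cones

An $\epsilon$-solution may approximate any efficient point that dominates $x^0$. This freedom lets us smooth the problem once, with a parameter independent of $\epsilon$.

If $s(x^0)=0$, then $x^0$ is efficient and we return it. Otherwise put $\eta:=s(x^0)^2/(2\kappa)$ and, using Nesterov's smoothing [12], define
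$$S(v):=\max_{c\in C}\Big\{\langle c,v-F(x^0)\rangle-\tfrac\eta2\|c\|^2\Big\},\qquad \Phi:=S\circ F.$$
The function $S$ is convex, $1/\eta$-smooth and nondecreasing for $\preceq_K$. Moreover $\nabla S(v)\in C$ and $S(v+t\boldsymbol\mu)=S(v)+t$. The function $\Phi$ is $1$-strongly convex, being a maximum of such functions.

Let $\bar x$ minimize $\Phi$, and write
$$c(x):=\nabla S(F(x)),\qquad \bar c:=c(\bar x),\qquad \Delta(x):=\Phi(x)-\Phi(\bar x).$$
The convex model $\Phi_y(x):=S(F(y)+JF(y)(x-y))$ satisfies
$$\Phi_y(x)\le\Phi(x)\le\Phi_y(x)+\tfrac\kappa2\|x-y\|^2.\tag{4}$$

**Lemma 3.1.** The following statements hold.

(i) $\Delta(x^0)\le2\kappa\eta$.

(ii) If $\Delta(y)\le\eta/2$, then $y\in\mathcal L(x^0)$.

(iii) $\frac12\|y-\bar x\|^2+\frac\eta2\|c(y)-\bar c\|^2\le\Delta(y)$ and $s(y)^2\le2\kappa\Delta(y)$.

*Proof.* Let $c_0$ attain $s(x^0)$. Then $\Phi(x)\ge F_{c_0}(x)-F_{c_0}(x^0)-\eta/2\ge-\kappa\eta-\eta/2$ for all $x$. Since $\Phi(x^0)\le0$, (i) follows.

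Lemma 2.1(i) gives $\Phi(\bar x)\le-\eta$. In (ii), therefore, $F_c(y)-F_c(x^0)\le\Phi(y)+\eta/2\le0$ for every $c\in C$.

Applying (2) to $S$ yields
$$\Delta(y)\ge F_{\bar c}(y)-F_{\bar c}(\bar x)+\tfrac\eta2\|c(y)-\bar c\|^2.$$
As $\nabla F_{\bar c}(\bar x)=\nabla\Phi(\bar x)=0$, the difference $F_{\bar c}(y)-F_{\bar c}(\bar x)$ is at least $\frac12\|y-\bar x\|^2$. It is also at least $\|\nabla F_{\bar c}(y)\|^2/(2\kappa)$. This proves (iii). ∎

The improved method of [3] replaces the remainder $D(x,y)$ by $\frac12\|x-y\|^2\boldsymbol\ell$. We instead keep one scalarization of the remainder exactly:
$$G_y(x):=F(y)+JF(y)(x-y)+\langle c(y),D(x,y)\rangle\boldsymbol\mu.$$
This surrogate need not majorize $F$. It is an analogue of Robinson's linearly constrained Lagrangian [13], and it inherits quadratic convergence.

**Lemma 3.2.** The function $S\circ G_y$ is strongly convex, and its minimizer $\hat x$ satisfies
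$$\|\hat x-\bar x\|^2\le\frac{3m\kappa^2}{2\eta}\Delta(y)^2.$$

*Proof.* Write $c=c(y)$, $J=JF(y)$ and $a(x)=F(y)+J(x-y)$. Then
$$S(G_y(x))=S(a(x))-\langle c,a(x)\rangle+F_c(x),\tag{5}$$
which is $1$-strongly convex. With $\hat c=\nabla S(a(\hat x))$, optimality reads $J^T(\hat c-c)+\nabla F_c(\hat x)=0$. Since $JF(\bar x)^T\bar c=0$, it follows that
$$J^T(\hat c-\bar c)+\nabla F_c(\hat x)-\nabla F_c(\bar x)=-r,\qquad r:=(JF(\bar x)-J)^T(c-\bar c).$$
Take the inner product with $d=\hat x-\bar x$. We have $Jd=a(\hat x)-F(\bar x)+D(\bar x,y)$, so cocoercivity of $\nabla S$ gives
$$\langle\hat c-\bar c,Jd\rangle\ge\eta\|\hat c-\bar c\|^2+\langle\hat c-\bar c,D(\bar x,y)\rangle\ge-\frac{\|D(\bar x,y)\|^2}{4\eta}.$$
Strong convexity of $F_c$ and $\|r\|\|d\|\le\frac12\|r\|^2+\frac12\|d\|^2$ now give
$$\|d\|^2\le\frac{\|D(\bar x,y)\|^2}{2\eta}+\|r\|^2.$$
Finally, (3) and Lemma 3.1(iii) give $\|D(\bar x,y)\|\le\sqrt m\,\kappa\Delta(y)$ and $\|r\|\le\sqrt m\,\kappa\Delta(y)/\sqrt\eta$. ∎

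By (5), Lemma 2.2 applies to $S\circ G_y$ with
$$\psi(x)=S(a(x))-\langle c,a(x)\rangle+\tfrac12\|x\|^2,\qquad h_i(x)=\langle c,F^i(x)\rangle-\tfrac12\langle c,\boldsymbol\mu^i\rangle\|x\|^2.$$
Here $L_i=\langle c,\boldsymbol\ell^i-\boldsymbol\mu^i\rangle$, so $1+\sum_iL_i\le\kappa$ and $\rho^{-1}\le2(p+\Sigma)$.

**Algorithm 1: Descent method with scalarized surrogates.**

1. *Warm start.* Find $y$ with $\Delta(y)\le\Delta_*:=\eta/(6m\kappa^4)$.
2. If $s(y)\le\epsilon s(x^0)/(2\kappa)$, return $y$.
3. From $y$, run $\lceil2(p+\Sigma)\ln(24\kappa^3)\rceil$ steps of Lemma 2.2 on $S\circ G_y$. Call the result $v$.
4. Compute $y^+=\arg\min_x\{\Phi_v(x)+\frac\kappa2\|x-v\|^2\}$. If $\Phi(y^+)<\Phi(y)$, replace $y$ by $y^+$. Go to Step 2.

### 3.2. Convergence analysis

A standard accelerated scheme [16] supplies a warm start for every cone.

**Lemma 3.3.** Step 1 can be carried out with $O(p\sqrt\kappa\ln(2m\kappa))$ queries.

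*Proof.* From $z_0=x_0$, with $\theta_t=2/(t+2)$, set $y_t=(1-\theta_t)x_t+\theta_tz_t$ and
$$z_{t+1}=\arg\min_z\Big\{\Phi_{y_t}(z)+\tfrac{\kappa\theta_t}2\|z-z_t\|^2\Big\},\qquad x_{t+1}=(1-\theta_t)x_t+\theta_tz_{t+1}.$$
By (4), convexity of $\Phi_{y_t}$ and optimality of $z_{t+1}$,
$$\Delta(x_{t+1})\le(1-\theta_t)\Delta(x_t)+\tfrac{\kappa\theta_t^2}2\big(\|z_t-\bar x\|^2-\|z_{t+1}-\bar x\|^2\big).$$
Dividing by $\theta_t^2$ and summing gives $\Delta(x_t)\le2\kappa\|x_0-\bar x\|^2/(t+1)^2\le4\kappa\Delta(x_0)/(t+1)^2$. Thus $\lceil3\sqrt\kappa\rceil$ steps halve $\Delta$. By Lemma 3.1(i), $\lceil\log_2(12m\kappa^5)\rceil$ such runs suffice. ∎

**Theorem 3.1.** Let $W$ be the expected cost of the warm start. The following statements hold.

(i) Algorithm 1 stops almost surely, and its output is an $\epsilon$-solution. Its expected number of queries is
$$W+O\big((p+\Sigma)\ln(\kappa/\epsilon)\big).$$

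(ii) Let $x^{k+1}$ be the output of Algorithm 1 started at $x^k$. Then $F(x^{k+1})\preceq_KF(x^k)$, the sequence converges to an efficient solution $x^*$, and
$$\|x^{k+1}-x^*\|\le\epsilon\|x^k-x^*\|\qquad\text{for all }k\ge0.$$

*Proof.* (i) Step 4 preserves $\Delta(y)\le\Delta_*$, so $y\in\mathcal L(x^0)$ by Lemma 3.1(ii). At termination, Lemma 2.1 shows that $\mathcal L(y)$ contains an efficient solution, and that every such solution $x^*$ satisfies
$$\|y-x^*\|\le2s(y)\le\epsilon s(x^0)/\kappa\le\epsilon\|x^0-x^*\|.\tag{6}$$

Consider one round of Steps 3 and 4, and let $\hat x$ minimize $S\circ G_y$. Lemma 3.2 gives $\|\hat x-\bar x\|^2\le\Delta(y)/(4\kappa^2)$, and so $\|y-\hat x\|^2\le6\Delta(y)$. Lemma 2.2 then gives $\mathbb E\|v-\hat x\|^2\le\Delta(y)/(4\kappa^2)$, conditionally on $y$. By (4), $\Delta(y^+)\le\frac\kappa2\|v-\bar x\|^2$. Hence
$$\mathbb E[\Delta(y^+)\mid y]\le\Delta(y)/(2\kappa).$$

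By Lemma 3.1(iii), the stopping test holds once $\Delta(y)\le\epsilon^2\eta/(4\kappa^2)$. Markov's inequality shows that more than $j$ rounds are needed with probability at most $(2\kappa)^{-j}\epsilon^{-2}$. The expected number of rounds is therefore at most $3+2\ln(1/\epsilon)/\ln(2\kappa)$. Each round costs $O((p+\Sigma)\ln(2\kappa))$ queries.

(ii) The compact sets $\mathcal L(x^k)$ are nested, and their diameters tend to zero because $s(x^k)\to0$. Their intersection is a single point $x^*$. It contains $\mathcal L(x^*)$, so $x^*$ is efficient. Now apply (6) at each step. ∎

**Corollary 3.1.** Let $p=1$ and let $K$ be arbitrary. An $\epsilon$-solution can be computed deterministically with
$$O\big(m\sqrt\kappa\ln(2m\kappa)+(m+\sqrt\kappa)\ln(1/\epsilon)\big)$$
evaluations of pairs $(F_c(x),\nabla F_c(x))$, $c\in C$.

*Proof.* Since $C$ spans $\mathbb R^m$, a query costs $m$ such evaluations. Each round uses $O(1)$ queries and $O(\sqrt\kappa\ln(2\kappa))$ gradients of the single function $F_{c(y)}$. No random choice is made when $p=1$. Use Lemma 3.3 and the bound on the number of rounds. ∎

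## 4. First-order methods for VOPs with scalar components

We now reduce the cost $W$ when each summand is a scalar function times a vector of $K$. The main work is a feasibility test.

### 4.1. A randomized feasibility test

For $w=(z,y)\in\mathbb R^n\times\mathbb R^p$, put $|w|:=\|z\|$. Let $\mathcal W$ be a known compact convex set on which $|w|\le1$. For $i\in[p]$, let $g_i(w)$ be a convex $L_i$-smooth function of $z$ plus a linear function of $y$, with $L_i\ge1$ and $g_i(0)=0$. The test must do one of two things:

- certify that no $w\in\mathcal W$ satisfies $g_i(w)\le0$ for all $i$; or
- return $w\in\mathcal W$ with $2g_i(w/2)\le\tau:=\ln(9p)$ for all $i$.

We borrow several ideas. Cuts combined with averaging come from accelerated level methods [7], and unequal query frequencies from gradient sliding [8]. Exponential weights and linearizations trusted in small balls come from [1, 2]. Lemma 4.2 is a dual ascent estimate in the style of [11, 15]. The new ingredient is the model (8), which lets all constraints run on different time scales while sharing one bound on the movement of the iterates.

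Let $N_i$ be the least power of two with $N_i\ge\max\{L_i^{1/3},\,L_i/\sqrt{\sum_jL_j}\}$. Put $N=\max_iN_i$, $\bar N=\sum_iN_i$ and $\beta_i=L_i/N_i^2$. Then
$$\beta_i\le N_i,\qquad N_i\beta_i\le\sqrt{\textstyle\sum_jL_j}\le\bar N\le2\Big(\sum_jL_j^{1/3}+\sqrt{\textstyle\sum_jL_j}\Big).$$
Let $T$ be the least power of two with $T\ge288N\bar N$.

The test produces points $w^1,\dots,w^T$. Write $X_t=\frac1T\sum_{j\le t}w^j$ and $A_t=1+t/T$. For constraint $i$, divide $1,\dots,T$ into $N_i$ blocks of $T/N_i$ consecutive indices. To the block that follows time $t$, attach
$$b_i=A_tg_i(X_t/A_t),\qquad q_i(w)=\Big(A_t+\frac1{N_i}\Big)\,g_i\Big(\frac{X_t+w/N_i}{A_t+1/N_i}\Big).\tag{7}$$
The function $q_i$ is a convex $\beta_i$-smooth function of $z$ plus a linear function of $y$. By convexity, $q_i\le b_i+g_i/N_i$. The next value of $b_i$ equals $q_i$ at the mean of the points $w^j$ of the block.

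The test stores a set $Q$, weights $\gamma_i\in[0,1]$, and the maximum $\hat q_i$ of the tangents of $q_i$ computed in the current block. Its model is
$$M(w)=\tfrac12|w|^2-\sum_i\gamma_ir_i(w)\quad(w\in Q),\qquad r_i:=\frac{e^{b_i}-e^{\hat q_i}}p,\tag{8}$$
with $M=+\infty$ outside $Q$. The *current point* is the minimizer of $M$ of least Euclidean norm. It is recomputed after every change.

To *linearize $i$* means the following. Store the current point as $u_i$, and compute the tangent $l$ of $q_i$ there. Replace $\hat q_i$ by $\max\{\hat q_i,l\}$ and $Q$ by $Q\cap\{l\le b_i\}$.

**Algorithm 2: Feasibility test.** Start with $Q=\mathcal W$ and $\gamma=0$. Stop and report infeasibility whenever $Q$ is empty. For $t=0,1,\dots,T$:

1. Let $I=\{i:T/N_i\text{ divides }t\}$. For $i\in I$, set $\gamma_i=0$ and compute $b_i$ from (7). If $P:=\frac1p\sum_ie^{b_i}>9$, abort. Otherwise, if $t=T$, return $X_T$.
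2. For each $i\in I$, define $q_i$ by (7), reset $\hat q_i=-\infty$, and linearize $i$.
3. While the current point $w$ satisfies $\beta_i|w-u_i|^2>1/2$ for some $i$, linearize that $i$.
4. Increase every $\gamma_i$ by $N_i/T$, simultaneously. Let $w^{t+1}$ be the new current point.
5. Put $\omega_i=e^{\hat q_i(w^{t+1})}/p$. Draw at most one index and linearize it. Index $i$ has probability $\pi_i=0$ if $\gamma_i\le1/(18N)$, and otherwise
$$\pi_i=\frac{8N_i}T\Big(\frac1{\gamma_i}+2\omega_i\beta_i\Big).$$

On $Q$ we have $0\le r_i\le e^{b_i}/p$. In particular $\sum_i\omega_i\le P\le9$, so $\sum_i\pi_i\le8(18N\bar N+18\bar N)/T\le1$.

Every feasible $w\in\mathcal W$ satisfies $l(w)\le q_i(w)\le b_i$ and stays in $Q$. A report of infeasibility is therefore correct. A returned point $X_T$ is an average of points of $\mathcal W$, and it satisfies $2g_i(X_T/2)=b_i\le\tau$. It remains to bound the cost and the probability of aborting.

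### 4.2. Complexity analysis

Let $V=\min M$. Initially $V\ge0$, and $V\le1/2$ as long as $Q\ne\emptyset$. Since $M-\frac12|\cdot|^2$ is convex, the current point $w$ satisfies
$$M(w')\ge V+\tfrac12|w'-w|^2\qquad\text{for all }w'.\tag{9}$$
Outside Step 4, no operation decreases $M$ at any point.

Just after $w^t$ is produced, define
$$\delta_i=q_i(w^t)-\hat q_i(w^t),\qquad E_{i,t}=\frac{2N_i}T\omega_i\delta_i,\qquad \nu_{i,t}=\frac{N_i}Tr_i(w^t),\qquad \nu_t=\sum_i\nu_{i,t}.$$
These quantities are nonnegative. Let $\mathsf E$ and $\mathsf R$ be the running totals of all $E_{i,t}$ and all $\nu_t$, respectively.

**Lemma 4.1.** The step that produces $w^t$ decreases $V$ by at most $\nu_t$, and afterwards $\delta_i\le\min\{1,2\beta_i\}$. Throughout the run, $P\le1+\mathsf E$ and $\mathsf R\le1+\mathsf E$.

*Proof.* Let $M,V,w$ refer to the moment before this step, and $M',V'$ to the moment after it. Then $V'=M(w^t)-\nu_t\ge V-\nu_t$ and $M'(w)\le V$. Adding (9) for the two models gives
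$$|w^t-w|^2\le\nu_t\le9N/T\le1/(2\beta_i).$$
Together with Step 3, this yields $\delta_i\le\frac{\beta_i}2|w^t-u_i|^2\le1$. Also $|w^t-u_i|\le2$, so $\delta_i\le2\beta_i$.

Suppose a completed block changes $b_i$ to $b_i'$. Jensen's inequality and the bound $e^\delta-1\le2\delta$ on $[0,1]$ give
$$\frac{e^{b_i'}-e^{b_i}}p\le\frac{N_i}T\sum_{t\in\text{block}}\frac{e^{q_i(w^t)}-e^{b_i}}p\le\sum_{t\in\text{block}}(E_{i,t}-\nu_{i,t}).$$
Initially $b_i=0$. Summing over completed blocks, we find for the current $b_i$ that
$$\frac{e^{b_i}}p+\sum_{t\text{ in completed blocks}}\nu_{i,t}\le\frac1p+\sum_tE_{i,t}.$$
The terms $\nu_{i,t}$ of the current block total at most $e^{b_i}/p$. Summing over $i$ proves both bounds. ∎

The next lemma shows that repairing one inaccurate model raises $V$.

**Lemma 4.2.** If Step 5 draws $i$ and $Q$ remains nonempty, then $V$ increases by at least
$$\Gamma_i:=\frac{\gamma_i\omega_i\delta_i}{2(1+2\gamma_i\omega_i\beta_i)}.$$

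*Proof.* Let $w^t$ be the current point and put $\lambda=\gamma_i\omega_i$. Write $M=M_0+\gamma_ie^{\hat q_i}/p$. By optimality, some $v\in\partial\hat q_i(w^t)$ satisfies $-\lambda v\in\partial M_0(w^t)$. Hence, for all $d$,
$$M_0(w^t+d)\ge M_0(w^t)-\lambda\langle v,d\rangle+\tfrac12|d|^2.$$

Put $\xi=\nabla q_i(w^t)-v$. Its $y$-component vanishes, because all tangents of $q_i$ have the same slope in $y$. The function $q_i(w^t+d)-\hat q_i(w^t)-\langle v,d\rangle$ is nonnegative and $\beta_i$-smooth, and it equals $\delta_i$ at $d=0$. Thus $\|\xi\|^2\le2\beta_i\delta_i$.

For $\alpha\in[0,1]$, the updated $\hat q_i$ at $w^t+d$ is at least
$$\hat q_i(w^t)+\langle v,d\rangle+\alpha(\delta_i+\langle\xi,d\rangle),$$
since this is a convex combination of two of its minorants. Using $e^a\ge1+a$, we see that the updated model at $w^t+d$ is at least
$$V+\tfrac12|d|^2+\alpha\lambda(\delta_i+\langle\xi,d\rangle)\ge V+\alpha\lambda\delta_i(1-\alpha\lambda\beta_i).$$
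Take $\alpha=1/(1+2\lambda\beta_i)$. ∎

To count the queries in Step 3, we must bound the movement of the current point over arbitrary time intervals. We use dyadic chaining. By Lemma 4.1, the quantity $U:=V+3\mathsf R$ never decreases.

**Lemma 4.3.** Let $(w,U)$ and $(w',U')$ be the values at an earlier and a later moment with $Q\neq\emptyset$. With $J=2+\log_2T$,
$$|w'-w|^2\le2J(U'-U).$$

*Proof.* Primes refer to the later moment. If Step 4 is not executed in between, then $M'\ge M$, and (9) gives $\frac12|w'-w|^2\le V'-V$.

Suppose next that the later moment immediately follows the production of $w^t$, and that Step 4 was executed $h$ times in between. On $Q'$ we have
$$\gamma_i'r_i'\le\gamma_ir_i+h\frac{N_i}Tr_i'.$$
Indeed, if $\gamma_i=0$ or the weight was reset in between, then $\gamma_i'\le hN_i/T$. Otherwise $\gamma_i'=\gamma_i+hN_i/T$ and $0\le r_i'\le r_i$. It follows that $M(w^t)\le V'+h\nu_t$, and (9) gives
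$$\tfrac12|w^t-w|^2\le V'-V+h\nu_t.\tag{10}$$

In the general case, consider the indices of the points $w^t$ produced between the two moments. Starting from the last, split them into consecutive groups $I_0,I_1,\dots,I_k$ of sizes $1,2,\dots,2^k$, leaving fewer than $2^{k+1}$ indices at the beginning. Choose $t_j\in I_j$ that minimizes $\nu_t$, and follow the path
$$w,\ w^{t_k},\ \dots,\ w^{t_0},\ w'.$$
The segment ending at $w^{t_j}$ has $h\le3\cdot2^j$, so $h\nu_{t_j}\le3\sum_{t\in I_j}\nu_t$. The last segment contains no Step 4. By (10), the squared lengths of the segments sum to at most $2(U'-U)$. There are at most $J$ segments, and the Cauchy–Schwarz inequality finishes the proof. ∎

**Proposition 4.1.** Algorithm 2, repeated until it does not abort, solves the test with $O(\bar N\ln(2\bar N))$ expected evaluations of pairs $(g_i,\nabla g_i)$.

*Proof.* Let $\mathsf E$ and $\mathsf R$ denote the final totals of one run. Both are bounded, since $\delta_i\le1$ and $P\le9$ at every Step 4.

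Call a term $E_{i,t}$ *early* if $\gamma_i\le1/(18N)$ when it is defined. The early terms of one block total at most $e^{b_i}/(9Np)$. All blocks start at one of the $N$ times $0,T/N,2T/N,\dots$, and $P\le9$ whenever a block starts. Hence all early terms total at most $1$.

Every other term satisfies $\pi_i\Gamma_i=2E_{i,t}$. Let $\mathsf G$ be the sum of the $\Gamma_i$ over the draws actually made. Then $\mathbb E\mathsf G\ge2(\mathbb E\mathsf E-1)$.

The increases of $V$ while $Q\ne\emptyset$ total at most $\frac12+\mathsf R$. At most one draw empties $Q$, and it has $\Gamma_i\le\delta_i/(4\beta_i)\le\frac12$. Lemmas 4.1 and 4.2 thus give $\mathsf G\le1+\mathsf R\le2+\mathsf E$. Consequently,
$$\mathbb E\mathsf E\le4,\qquad \mathbb E\mathsf R\le5.$$
An abort requires $\mathsf E>8$, so it has probability at most $1/2$.

Steps 1 and 2 use at most $3\bar N$ evaluations. Within a block, $\gamma_i$ takes the values $jN_i/T$ for $j=1,2,\dots$. So the expected number of evaluations in Step 5 is at most $8\bar N(1+\ln T)+144\bar N$.

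When Step 3 linearizes $i$, Lemma 4.3 shows that $U$ has grown by more than $1/(4J\beta_i)$ since $i$ was last linearized. As $0\le U\le\frac12+3\mathsf R$, every loop in Step 3 is finite. These loops use at most $62J\sum_i\beta_i\le62J\bar N$ evaluations in expectation.

Finally, $\ln T=O(\ln(2\bar N))$, and independent repetition at most doubles the expected cost. ∎

### 4.3. Improved linear convergence

**Theorem 4.1.** Suppose that $F^i=f_i\,a^i$ and $\boldsymbol\ell^i=\ell_ia^i$, where $a^i\in K\setminus\{0\}$ is known and $f_i$ is convex and $\ell_i$-smooth. Choose $e_1,\dots,e_p>0$ with $\sum_ie_ia^i\preceq_K\boldsymbol\mu$, and put
$$\kappa_i:=\max\{1,\ell_i/e_i\},\qquad \mathcal C:=\sum_i\kappa_i^{1/3}+\sqrt{\textstyle\sum_i\kappa_i}.$$
Then an $\epsilon$-solution, and hence each iteration in Theorem 3.1(ii), can be computed with
$$O\big(\mathcal C\ln^{5/2}(2m\mathcal C)+(p+\Sigma)\ln(1/\epsilon)\big)$$
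expected queries. Moreover $\Sigma\le\sqrt{\sum_i\kappa_i}$. For MOPs, the choice $e_i=\mu_i$ gives (1).

*Proof.* For $c\in C$ we have $\sum_ie_i\langle c,a^i\rangle\le1$. Hence $\kappa\le\max_i\kappa_i$, and the Cauchy–Schwarz inequality gives the bound on $\Sigma$.

Suppose we know $x$ and $\delta>0$ with $\Delta(x)\le\delta$. We show that one test reduces this bound to $4\delta/5$. Put $R=\sqrt{2\delta}$, so that $\|x-\bar x\|\le R$. Define
$$g_i(z,y)=\frac{5\tau}{2\delta e_i}\big(f_i(x+Rz)-f_i(x)-y_i\big),\qquad L_i=5\tau\kappa_i.$$
Let $\mathcal W$ consist of all $(z,y)$ with
$$\|z\|\le1,\qquad |y_i|\le R\|\nabla f_i(x)\|+\ell_i\delta\ \ (i\in[p]),\qquad S\Big(F(x)+\sum_iy_ia^i\Big)\le\Phi(x)-\tfrac45\delta.$$

If $\Delta(x)\ge4\delta/5$, then $z=(\bar x-x)/R$ and $y_i=f_i(\bar x)-f_i(x)$ define a feasible point. A report of infeasibility therefore proves $\Delta(x)<4\delta/5$.

If the test returns $(z,y)$, put $x^+=x+Rz/2$. Then $f_i(x^+)\le f_i(x)+y_i/2+\delta e_i/5$ for all $i$, so
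$$F(x^+)\preceq_KF(x)+\tfrac12\sum_iy_ia^i+\tfrac\delta5\boldsymbol\mu.$$
Monotonicity and convexity of $S$ give $\Phi(x^+)\le\Phi(x)-\frac25\delta+\frac15\delta$. Hence $\Delta(x^+)\le4\delta/5$.

Starting from $x^0$ and $\delta=2\kappa\eta$, we reach $\Delta_*$ after $O(\ln(2m\kappa))$ tests. In each test, $\bar N=O(\sqrt\tau\,\mathcal C)$. Since $p\le\mathcal C$ and $\kappa\le\mathcal C^2$, Proposition 4.1 gives $W=O(\mathcal C\ln^{5/2}(2m\mathcal C))$. This also absorbs the term $(p+\Sigma)\ln\kappa$ in Theorem 3.1. ∎

**Remark 4.1.** The cone in Theorem 4.1 need not be polyhedral. For example, the theorem applies to smooth, strongly convex objectives ordered by any cone $K\supseteq\mathbb R^m_+$.

**Remark 4.2.** If an MOP has $\kappa_i=\kappa\le m$ for all $i$, the cost $\tilde O(m\kappa^{1/3})$ is paid once. Each further digit costs as much as $O(1)$ Jacobians, compared with $O(\kappa)$ in [3] and $O(\sqrt\kappa)$ in [4].

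For an imbalanced example, take $\kappa_1=m^4$ and $\kappa_i=m^3$ for $i\ge2$. Both coefficients in (1) are then $\tilde O(m^2)$. The costs per digit in [3] and [4] are of order $m^5$ and $m^3$. Even running Nesterov's method on each objective separately has a bound of order $m^{5/2}$ per digit.

## 5. Lower bounds for MOPs

Lower bounds for a prescribed scalarization do not apply directly, because an algorithm may choose which efficient solution to approach. We adapt the randomly assigned chain of [1] and the parallel chains of [18] so that every dominating efficient solution is hard to approximate.

**Theorem 5.1.** Fix $\kappa_1,\dots,\kappa_m\ge2$ and $\epsilon\le1/2$, put $\kappa=\max_i\kappa_i$, and let $n$ be sufficiently large. Consider all MOPs in which $f_i$ is $1$-strongly convex and $\kappa_i$-smooth. Suppose a randomized algorithm makes at most $\mathcal N$ queries and returns an $\epsilon$-solution with probability at least $1/2$ on each of them. The following statements hold.

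(i) $\mathcal N=\Omega(\mathcal C/\ln(2m))$, with $\mathcal C$ as in (1).

(ii) There is an absolute constant $c_1$ such that, if $\epsilon\le(2m\kappa)^{-c_1}$, then
$$\mathcal N=\Omega\Big(\Big(\frac m{\ln(2m)}+\sqrt{\textstyle\sum_i\kappa_i}\Big)\ln\frac1\epsilon\Big).$$

By averaging over the algorithm's random seed, it suffices to treat deterministic algorithms on random problems. We take $x^0=0$.

### 5.1. Hidden chains

A *chain* is a list of orthonormal vectors $v_0,\dots,v_H$. Write $x_j=\langle v_j,x\rangle$. For a fixed $\zeta>0$, the $j$-th *link* of the chain is the function $\frac12(x_{j-1}-x_j-\zeta)_+^2$.

Take finitely many mutually orthogonal chains, and assign each link to an objective, its *owner*. Let $h_i$ be the sum of the links owned by $i$. It is convex and $4$-smooth, and $0\le h_i(x)\le2\|x\|^2$.

To make distant queries uninformative, put $q(x)=3(\|x\|^2-4)$ and
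$$\tilde h_i=\max_{0\le\alpha\le1}\big\{(1-\alpha)h_i+\alpha q-\alpha^2/2\big\}.$$
This function is convex and at least $h_i$. The maximizer $\alpha$ is $q-h_i$ clipped to $[0,1]$. It equals $0$ for $\|x\|\le2$ and $1$ for $\|x\|\ge4$. We have $\nabla\tilde h_i=(1-\alpha)\nabla h_i+\alpha\nabla q$, and $\|\nabla q-\nabla h_i\|\le40$ for $\|x\|\le4$. Hence $\tilde h_i$ is smooth with constant $6+40^2=1606$.

Our objectives are
$$f_i(x)=\tfrac12\|x\|^2-\langle d_i,x\rangle+\Lambda_i\tilde h_i(x),\qquad 0\le\Lambda_i\le(\kappa_i-1)/1606.\tag{11}$$
Thus $F(0)=0$. The vectors $d_i$ and the initial vectors of the chains are fixed. The other chain vectors form a uniformly random orthonormal system orthogonal to these, independent of the owners.

Define an *idealized run* as follows. Initially no link is revealed. A query to $f_i$ reveals the first unrevealed link of each chain, together with its vector $v_j$, provided that $i$ owns this link. The query is then answered from (11), with all unrevealed links deleted from $h_i$.

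**Lemma 5.1.** Fix a query budget, the chain lengths and $\zeta$. For large $n$, the following statements hold together with probability at least $7/8$.

(i) The true run equals the idealized run.

(ii) If the output $\hat x$ has norm at most $4$, then $|\langle v,\hat x\rangle|<\zeta/2$ for every unrevealed vector $v$.

*Proof.* Condition on the owners and on the vectors revealed so far in the idealized run. The next query, or the output, is then determined. Each unrevealed $v$ is uniform on the unit sphere of a subspace of dimension at least $n-n_0$, where $n_0$ does not depend on $n$. For $\|x\|\le4$, Chebyshev's inequality gives
$$\Pr\big(|\langle v,x\rangle|\ge\zeta/2\big)\le\frac{64}{\zeta^2(n-n_0)}.$$
For large $n$, a union bound over the queries, the output and the vectors excludes all these events with probability at least $7/8$.

Now take a link of $i$ that is still unrevealed after a query to $f_i$ at $x$. Both of its vectors were unrevealed before the query. If $\|x\|\le4$, the link therefore vanishes near $x$. If $\|x\|>4$, the answer does not depend on the links. The two runs agree by induction. ∎

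### 5.2. The cost of domination

*Proof of Theorem 5.1(i).* Order the objectives so that $\kappa_1\ge\dots\ge\kappa_m$. Let $k$ attain
$$B:=\max_j\big(j\kappa_j^{1/3}+\sqrt{j\kappa_j}\big).$$
Since $\kappa_j^{1/3}\le B/j$ and $\kappa_j\le B^2/j$, we have $\mathcal C\le2B(1+\ln m)$. It suffices to prove $\mathcal N=\Omega(B)$.

*Case 1: $\kappa_k<10^6$.* Here $B=O(m)$. Let all objectives equal $\frac12\|x\|^2-x_1$, where $x_1$ is the first coordinate, except a uniformly random one, which equals $\frac12\|x\|^2-\theta x_1$. Choose $\theta$ uniformly from $\{5^{-1},\dots,5^{-8}\}$.

Efficient points lie on the first axis and have $x_1\ge\theta$. Points of $\mathcal L(0)$ have $x_1\le2\theta$. So an $\epsilon$-solution has $\hat x_1\in[\theta/2,2\theta]$, and these eight intervals are disjoint. With at most $m/4$ queries, the exceptional objective is found with probability at most $1/4$. The success probability is at most $1/4+1/8<1/2$.

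*Case 2: $\kappa_k\ge10^6$.* Put $\Lambda=(\kappa_k-1)/1606>512$. Use one chain, with
$$H=\Big\lfloor\max\Big\{\Big(\frac\Lambda{512}\Big)^{1/3},\Big(\frac\Lambda{512k}\Big)^{1/2}\Big\}\Big\rfloor,\qquad \zeta=\frac1{64(H+1)^2}.$$
Then $512H^2\min\{k,H\}\le\Lambda$ and $kH=\Omega(B)$. Choose the owners independently and uniformly from $[k]$. In (11), take $d_i=v_0$ for all $i$, with $\Lambda_i=\Lambda$ for $i\le k$ and $\Lambda_i=0$ otherwise.

Every $x\in\mathcal L(0)$ satisfies $\frac12\|x\|^2+\Lambda h_i(x)\le x_0$ for $i\le k$, and so $\|x\|\le2$. An efficient $x^*\in\mathcal L(0)$ is stationary for a convex combination of the $f_i$. Take the inner product of this stationarity equation with $\sum_jv_j$. The links contribute zero, so $\sum_jx_j^*=1$. Thus $\|x^*\|\ge(H+1)^{-1/2}$.

Now let $\hat x\in\mathcal L(0)$ have $\hat x_H<\zeta/2$. We claim that $\hat x_0\le1/(32(H+1))$. Otherwise $\sum_j(\hat x_{j-1}-\hat x_j-\zeta)_+\ge\hat x_0/2$. At most $\min\{k,H\}$ objectives own links, so
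$$\frac{\Lambda\hat x_0^2}{8H}\le\Lambda\sum_ih_i(\hat x)\le\min\{k,H\}\,\hat x_0.$$
This gives $\hat x_0\le1/(64H)$, a contradiction. The claim implies $\|\hat x\|\le\sqrt{2\hat x_0}\le\|x^*\|/4$ for every efficient $x^*\in\mathcal L(0)$. Hence $\hat x$ is not an $\epsilon$-solution.

In the idealized run, the answers do not depend on the owner of a link until it is revealed. Each link is therefore revealed within $k/8$ queries of its predecessor (or of the start) with probability at most $1/8$. Revealing all links within $kH/16$ queries requires this to happen for at least $H/2$ links. By Markov's inequality, that has probability at most $1/4$. With Lemma 5.1, a budget of $kH/16$ gives success probability at most $3/8$. ∎

### 5.3. The cost of accuracy

*Proof of Theorem 5.1(ii).* Put
$$\Lambda_i=\frac{\kappa_i-1}{1606},\qquad \lambda_i^0=\frac1{2m}+\frac{\Lambda_i}{2\sum_j\Lambda_j},\qquad \sigma_i=2\ln\Big(1+\sqrt{\frac2{\lambda_i^0\Lambda_i}}\Big).$$
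Then $\sigma_i=O(\ln(2m))$. The inequalities $1/(1+a)\le\ln(1+1/a)\le1/a$ give
$$\frac{\Lambda_i}{4\sqrt{\sum_j\Lambda_j}}\le\frac1{\sigma_i}\le\sqrt\kappa.$$
Let objective $i$ own a whole chain $v_{i,0},\dots,v_{i,H_i}$, where $H_i=\lfloor\ln(1/\epsilon)/(4\sigma_i)\rfloor$. For large enough $c_1$, we have $H_i\ge1$ and $\epsilon\le1/(64m\kappa)$. Then $\sum_iH_i$ is at least of the order claimed for $\mathcal N$.

Choose further fixed orthonormal vectors $t_1,\dots,t_m$, orthogonal to the chains, and set
$$d_i=\frac1{\sqrt m}\sum_jv_{j,0}+8m\Big(t_i-\sum_j\lambda_j^0t_j\Big).$$
Since $\sum_i\lambda_i^0d_i$ is a unit vector, every point of $\mathcal L(0)$ has norm at most $2$.

Let $x^*\in\mathcal L(0)$ be efficient. It minimizes $\sum_i\lambda_if_i$ for some $\lambda$ in the simplex. Stationarity gives $\langle t_i,x^*\rangle=8m(\lambda_i-\lambda_i^0)$, and therefore $\lambda_i\ge\lambda_i^0/2$.

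Fix $i$, and write $H=H_i$ and $A=\lambda_i\Lambda_i$. The coordinates of $x^*$ along chain $i$ minimize
$$\frac12\sum_{j=0}^Hx_j^2-\frac{x_0}{\sqrt m}+\frac A2\sum_{j=1}^H(x_{j-1}-x_j-\zeta)_+^2.$$
For $\zeta=0$, the optimality equations are solved by $x_j$ proportional to $\cosh((H+\frac12-j)\sigma)$, where $2\sinh(\sigma/2)=A^{-1/2}$ and $\sum_jx_j=m^{-1/2}$. Here $\sigma\le2\ln(1+A^{-1/2})\le\sigma_i$. Using $H+1\le(1+1/\sigma_i)e^{H\sigma_i}$, we obtain
$$x_H\ge\frac{e^{-H\sigma_i}}{(H+1)\sqrt m}\ge\frac{e^{-2H\sigma_i}}{2\sqrt{m\kappa}}\ge\frac{\sqrt\epsilon}{2\sqrt{m\kappa}}\ge4\epsilon.$$
A positive $\zeta$ changes the gradient, and hence the minimizer, by at most $2\Lambda_i\zeta\sqrt{H_i}$. Fix $\zeta\le\epsilon$ so small that this is at most $\epsilon$ for every $i$. Then $\langle v_{i,H_i},x^*\rangle\ge3\epsilon$ for all $i$ and all efficient $x^*\in\mathcal L(0)$.

Each query reveals at most one link. With fewer than $\sum_iH_i$ queries, some $v_{i,H_i}$ remains unrevealed. On the event of Lemma 5.1, any output $\hat x\in\mathcal L(0)$ then satisfies $\|\hat x-x^*\|>2\epsilon\ge\epsilon\|x^*\|$ for all such $x^*$. The success probability is at most $1/8$. ∎

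**Remark 5.1.** By Markov's inequality, Theorem 5.1 also bounds the expected cost of algorithms whose output is always correct. If $\epsilon>(2m\kappa)^{-c_1}$, the first term of (1) absorbs the second. Parts (i) and (ii) therefore match (1) for every $\epsilon\le1/2$, up to a power of $\ln(2m\kappa)$. The coefficient of $\ln(1/\epsilon)$ is always optimal up to $O(\ln(2m))$, and up to an absolute constant when $\sum_i\kappa_i\ge m^2$.

## 6. Conclusions

For smooth, strongly convex VOPs, dominating the starting point adds a cost that does not grow with the accuracy. After it is paid, convergence proceeds at the rate of a linear scalarization, for any ordering cone. For MOPs, we determined both costs up to logarithmic factors in terms of the individual condition numbers.

We have not shown that the logarithms in the warm start are necessary, or that its cube-root bound extends to arbitrary $K$-convex summands. The methods also use known curvature bounds, and Algorithm 2 solves many subproblems. Reducing this arithmetic work and testing the methods numerically remain open.
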